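# Trading Imaginary Time for Real Time in Evolved Quantum Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evolved quantum Boltzmann machine is a thermal state of one Hamiltonian $G$, evolved in real time under another Hamiltonian $H$. We ask whether $H$ can take over all the work of $G$, and at what price. Our targets are $n$-qubit Gibbs states of spin chains at any fixed temperature and of bounded-degree Hamiltonians at high temperature. We show that each is produced, to inverse-polynomial trace distance, by a polynomial-size machine in which $G$ consists of single-qubit fields and only $O(\sqrt{n\ln n})$ qubits are discarded. This number is optimal, whereas known Gibbs samplers discard $\Omega(n)$ qubits. When nothing is discarded, a free-energy error of $\varepsilon$ per site is attainable on lattices with interaction range and strength polynomial in $1/\varepsilon$. A polynomial price is unavoidable: for the Heisenberg chain at every finite, nonzero temperature, any diagonal $G$ followed by local evolution for time $T$ leaves a relative entropy of $\Omega(T^{-3})$ per site.

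## I. Introduction

### A. Motivation

Thermal states are a basic resource in quantum simulation and learning, and preparing them is usually the expensive step. Minervini, Patel, and Wilde [1] proposed following this step with real-time evolution, which gives the evolved quantum Boltzmann machine
$$\omega=e^{-iH(\phi)}\rho(\theta)e^{iH(\phi)},\qquad \rho(\theta)=\frac{e^{-G(\theta)}}{\operatorname{Tr}e^{-G(\theta)}}.\tag{1}$$
One of their reasons was economy: $G$ may be kept simple, with $H$ supplying the missing expressivity. A similar hope underlies variational thermalizers [2] and quasi-adiabatic protocols [3].

We take this proposal to its limit. *If $G$ has no interactions at all, can the machine still produce the thermal state of an interacting Hamiltonian, and what does the exchange cost?*

Known Gibbs samplers answer this question only if many qubits may be thrown away. A purification uses $n$ extra qubits, and a dissipative sampler consumes fresh ones at every step [4–7]. Diagonalizing the target wastes few qubits, but the available methods take exponential time. As far as we are aware, no efficient method that discards $o(n)$ qubits was known, even for general spin chains.

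### B. Main results

Our first contribution is an efficient machine that discards only $O(\sqrt{n\ln n})$ qubits, together with a matching lower bound. Our second is to show that the evolution time must be polynomial when so few qubits are discarded. In contrast, polylogarithmic depth suffices for chains when qubits may be discarded freely [6]. Table I summarizes the results. There, $h$ is the number of discarded (hidden) qubits and $T$ is the effective evolution time defined in (2).

| Goal | Resource | Sufficient | Necessary for some chain |
|---|---|---|---|
| Trace distance $1/n$ | $h$ | $O(\sqrt{n\ln n})$, Theorem 2 | $\Omega(\sqrt{n\ln n})$, Proposition 5 |
| Trace distance $1/n$, with that $h$ | $T$ | $n^{O(1)}$, Theorem 2 | $\Omega(\sqrt{n/\ln n})$, Theorem 7 |
| Free-energy error $\varepsilon n$, with $h=0$ | $T$ | $\varepsilon^{-O(1)}$, Corollary 6 | $\Omega(\varepsilon^{-1/3})$, Theorem 7 |

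*Table I. The cost of replacing imaginary time by real time.*

The construction combines slow thermodynamic protocols [8], frequency-filtered couplings to a bath [4, 7], and the reversible arithmetic of bits-back coding [9]. The new element is that the qubits not yet cooled simulate the entire bath. Extra space is then needed only for the fluctuations of the heat.

The bound on $h$ adapts an argument from entanglement dilution [10]. The bound on $T$ makes quantitative the idea, familiar from many-body localization [11], that local integrals of motion are incompatible with transport.

### C. Paper organization

Section II gives definitions and properties of the targets. Section III presents the construction and its optimality, and Section IV treats the evolution time. Section V concludes. Longer proofs are in the appendices.

## II. Definitions and properties of the target states

A machine (1) acts on $n$ visible and $h$ hidden qubits, and $\omega_{\rm vis}$ denotes its visible marginal. We take $H(\phi)=\sum_k\phi_kH_k$, with each $H_k$ a Pauli string. We call the machine *product* if $G(\theta)=\sum_j\theta_jZ_j$, and *classical* if $G(\theta)$ is an arbitrary diagonal operator.

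On a lattice, every qubit, hidden or visible, is assigned to a site. Let $R\ge1$ bound the diameters of the $H_k$, and define
$$g:=\max_x\sum_{k:\,x\in\operatorname{supp}H_k}|\phi_k|\,|\operatorname{supp}H_k|,\qquad T:=R\,(g+\ln 2R).\tag{2}$$
Running a bounded nearest-neighbor Hamiltonian for time $t$ gives $T=O(1+t)$.

The target is $\sigma=e^{-K}/\operatorname{Tr}e^{-K}$. Here $K=\sum_ek_e$ has one term of norm at most $\beta$ on each edge of a graph of maximum degree $d$. We call $K$ *admissible* if the graph is a path, with $\beta$ arbitrary, or if $\beta$ is below a small constant depending only on $d$. Unless stated otherwise, positive constants $c,C$ depend only on $\beta$ and $d$, and they may change from line to line.

We write $P$ for a single-qubit Pauli operator, and we set
$$\|Y\|_\sigma:=\|Y\sqrt\sigma\|_2,\qquad d_H(\rho,\sigma):=\|\sqrt\rho-\sqrt\sigma\|_2.$$
We use the standard inequalities
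$$d_H^2\le D(\rho\|\sigma)\le(2+\ln\|\sigma^{-1}\|)\,d_H^2,\qquad d_H^2\le\|\rho-\sigma\|_1.\tag{3}$$
The first two follow by expanding in the two eigenbases and applying
$$(\sqrt x-1)^2\le x\ln x-x+1\le(2+\max\{0,\ln x\})(\sqrt x-1)^2.$$
The last is the Powers–Størmer inequality.

**Lemma 1.** *Let $K$ be admissible. Let $K'$ be any Hamiltonian on a subgraph, with terms of norm at most $2\beta$ and Gibbs state $\sigma'$.*

*(a) For $z\in[-1,1]$, $\|e^{zK'}Pe^{-zK'}\|\le C$. Changing the terms by total norm $x$ within this class changes $e^{-K'}$ by a factor of at most $e^{Cx}$ in the Loewner order.*

*(b) If $Y$ and the $Y_e$ are contractions on edges, then $\sum_e|\operatorname{Cov}_{\sigma'}(Y,Y_e)|\le C$. At high temperature, $C$ depends only on $d$.*

*(c) For some $\gamma\ge n^{-C}$ and all operators $Y$,*
$$\sum_P\|[P,Y]\|_{\sigma'}^2\ge\gamma\min_{z\in\mathbb C}\|Y-z\|_{\sigma'}^2.$$

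**Proof.** See Appendix A. ∎

## III. Thermal states from real-time evolution

### A. Machines with few hidden qubits

**Theorem 2.** *For every admissible $K$ and sufficiently large $n$, there is a product machine with $h=O(\sqrt{n\ln n})$ such that*
$$\|\omega_{\rm vis}-\sigma\|_1\le Cn^{-2}.$$
*Its fields lie in $\{0,\pm2\ln n\}$. Its time-independent Hamiltonian $H$ is a sum of $n^{O(1)}$ Pauli strings of constant weight, with coefficients of size at most $n^{O(1)}$.*

**Proof.** See Appendix D. ∎

These fields ensure that $\omega_{\rm vis}\ge n^{-O(n)}I$. By (3), the generative-modeling loss $D(\sigma\|\omega_{\rm vis})$ of [1] is therefore $O(n^{-1}\ln n)$.

The machine simulates an open-system process built from the following step. Fix $\Delta\in(0,1)$ and $\nu_*\ge1$, and set
$$\lambda:=\Delta^2,\qquad \varphi(x):=(2\pi\Delta^2)^{-1/4}e^{-x^2/4\Delta^2}.$$
A *collision* for $K'$ proceeds as follows.

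1. Draw $P$, a frequency $\nu\in[-\nu_*,\nu_*]$, and a sign, all uniformly.
2. Prepare a bath qubit in the state $|x\rangle$ with probability $p_x\propto e^{-\nu x}$.
3. Apply $e^{\pm i\lambda V[\varphi]}$, where $V[\psi]:=\psi(\operatorname{ad}_{\mathcal K})(P\otimes X)$ and $\mathcal K:=K'+\nu|1\rangle\!\langle1|$.
4. Measure the bath qubit. If the outcome is $x'$, the *heat* is $\nu(x'-x)$.

Let $\mathcal N_t$ be the averaged map on the system, with each outcome weighted by $e^{t\nu(x'-x)}$. The *work* is the mean heat plus the change in $\langle K'\rangle$.

**Lemma 3.** *Let $\eta=n^{-16}$. There are $\nu_*=O(\ln n)$ and $\Delta^{-1},q\le n^{O(1)}$ such that, for every $K'$ as in Lemma 1 and every initial state, $q$ collisions have the following properties:*

*(a) The final state $\rho$ satisfies $D(\rho\|\sigma')\le\eta$.*

*(b) The total work is at most $\eta$ in magnitude.*

*(c) For $|t|\le1/2$, $\mathcal N_t^q(e^{-(1+t)K'})\le e^\eta e^{-(1+t)K'}$.*

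**Proof.** See Appendix B. ∎

We attach maximally mixed qubits one at a time and switch their couplings on slowly. The next lemma controls the heat during the entire process. For $K'$ on $j$ qubits, let $S(K')$ be the entropy of its Gibbs state, and let $N(K'):=j\ln2-S(K')$.

**Lemma 4.** *There is a process of $n^{O(1)}$ attachments and collisions whose output is within $O(n^{-8})$ of $\sigma$ in trace distance. Every Hamiltonian $K'$ that it uses satisfies*
$$S(K')\le S(K)+C,\qquad N(K')\le N(K)+C.\tag{4}$$
*With probability $1-O(n^{-4})$, the accumulated heat $Q$ satisfies, at all times,*
$$|Q-N(K')|\le a:=C\sqrt{n\ln n}.\tag{5}$$

**Proof.** See Appendix C. ∎

Together, (4) and (5) say that the unattached qubits can always store the heat, up to an excess of $O(a)$. This excess determines the number of hidden qubits.

### B. Optimality

**Proposition 5.** *There is a family of chains with constant $\beta$ for which every product machine with $\|\omega_{\rm vis}-\sigma\|_1\le1/n$ has $h=\Omega(\sqrt{n\ln n})$, whatever $H$ is.*

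**Proof.** Take $n/2$ independent dimers, each with Gibbs spectrum $(17,1,1,1)/20$. The *surprisal* of a state is minus the logarithm of an eigenvalue sampled from its spectrum. For $\sigma$, it is an affine function of a binomial variable, with variance
$$\tfrac n2(0.85)(0.15)\ln^217>0.511n.$$
By Stirling's formula, deviations of $1.01\sqrt{n\ln n}$ in each direction have probability much larger than $1/n$.

We may assume $h=o(n)$. The energy variance of a qubit with field $\theta$, at inverse temperature $\alpha$, is $\theta^2/\cosh^2(\alpha\theta)\le1/(2\alpha^2)$. The Chernoff bound thus confines the surprisal of $\rho(\theta)$ to an interval $S_0\pm t$, with $t=(1+o(1))\sqrt{n\ln n}$, except with probability $1/n$.

Delete the other eigenvalues, evolve, and trace out the hidden qubits. The result $\omega'$ has rank $r\le2^he^{S_0+t}$ and norm $\mu\le2^he^{-S_0+t}$, and $\|\omega'-\sigma\|_1\le2/n$.

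The eigenvalues of $\sigma$ above $2\mu$ have total weight at most $4/n$, because $\omega'$ gives their eigenspace at most half as much weight. Those below $1/(nr)$ have weight at most $1/n$ on the support of $\omega'$ and at most $2/n$ off it. So the surprisal of $\sigma$ lies, with probability at least $1-7/n$, in an interval of length $2t+2h\ln2+\ln2n$. This length must be at least $2.02\sqrt{n\ln n}$. ∎

### C. Machines without hidden qubits

The excess free energy of $\omega$ is $D(\omega\|\sigma)$, which is the objective of variational thermalization [2].

**Corollary 6.** *For admissible $K$, there is a polynomial-size product machine with $h=0$ and $D(\omega\|\sigma)=O(\sqrt{n\ln n})$. If the graph is a sufficiently large box in a lattice of fixed dimension and $\varepsilon\le1/2$, there is one with $h=0$, $D(\omega\|\sigma)\le\varepsilon n$, and $T\le\varepsilon^{-O(1)}$.*

**Proof.** Reserve $h'=O(\sqrt{n\ln n})$ of the qubits to play the hidden role. Apply Theorem 2 to the Hamiltonian $K'$ induced on the others, obtaining a marginal $\omega'$. The Araki–Lieb inequality and (3) give
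$$D(\omega\|\sigma)\le D(\omega'\|\sigma')+2h'\ln2+2\|K-K'\|=O(h').$$
On a lattice, do this separately in boxes of $b$ sites with sides between $\ell$ and $2\ell$. Restoring the bonds between boxes adds $O(n/\ell)$. The error per site is then $O(\ell^{-1}+\sqrt{\ln b/b})$, while $T\le b^{O(1)}$. ∎

## IV. Fundamental limitations on the evolution time

Let $K=\sum_xk_x$ be a translation-invariant nearest-neighbor chain, with energy current $j_x:=i[k_{x-1},k_x]$. We call it *ballistic* if, on the infinite line, the formal sum $\sum_xj_x$ is nonzero and commutes with $\sum_xk_x$. The Heisenberg and XX chains are examples, at every $\beta>0$ [12]. Constants in this section depend on the interaction.

**Theorem 7.** *Let $K$ be ballistic and let $\omega$ be any classical machine.*

*(a) If $h=0$ and $n\ge CT$, then*
$$\min\{D(\omega\|\sigma),\,D(\sigma\|\omega)\}\ge cn/T^3.$$

*(b) If $\|\omega_{\rm vis}-\sigma\|_1\le1/n$, then $T\ge c\min\{\sqrt n,\ n/(h+1)\}$.*

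*Both statements also hold with a nearest-neighbor circuit of depth $T\ge1$ in place of $e^{-iH}$.*

**Proof.** See Appendix E. ∎

If a classical machine approximates $\sigma$, then an energy wave of length $\ell\gg T$ is nearly diagonal in the machine's eigenbasis. Its commutator with a current wave must then have a very small expectation. In $\sigma$, that expectation is proportional to the Kubo–Mori information computed in [1], and it has order $1/\ell$. The obstruction persists at temperatures where $\sigma$ is separable [13].

For circuits, the exponent $3$ cannot be lowered below $2$.

**Proposition 8.** *For the XX chain, a product thermal state followed by a nearest-neighbor circuit of depth $O(\ell)$ achieves $D(\omega\|\sigma)+D(\sigma\|\omega)=O(n/\ell^2)$.*

**Proof.** We use the folding construction of local cosine bases [14]. After the Jordan–Wigner transformation, $K$ has a nearest-neighbor hopping matrix $M$. Place cuts $2\ell$ sites apart. Around each cut, rotate the $x$th mode on the left with the $x$th mode on the right, by an angle that decreases linearly from $\pi/4$ at $x=1$ to $0$ at $x=\ell$.

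The hopping across the cut becomes diagonal, and each other hopping term changes by $O(1/\ell)$. Thus $\|M-M'\|_2^2=O(n/\ell^2)$, where $M'$ is block diagonal in the rotated modes. Diagonalizing the blocks and undoing the rotations takes depth $O(\ell)$ [15].

Let $\omega$ be the Gibbs state associated with $M'$, and let $f$ be the Fermi function. The sum of the two relative entropies equals
$$\operatorname{Tr}[(M-M')(f(M')-f(M))]\le\tfrac14\|M-M'\|_2^2.\qquad∎$$

## V. Conclusion

### A. Summary and discussion

For chains and high-temperature systems, real-time evolution can replace every interaction in the imaginary-time step. The cost in space is $\Theta(\sqrt{n\ln n})$ hidden qubits in the worst case, and it is set by entropy fluctuations. The cost in time is polynomial, and energy transport prevents it from being polylogarithmic.

### B. Future directions

Our bounds on time do not match, and the polynomials in Theorem 2 are too large for practical use. Even for the XX chain, the optimal circuit depth is only located between $\varepsilon^{-1/3}$ and $\varepsilon^{-1/2}$. We have not proved the analogue of Corollary 6 for $D(\sigma\|\omega)$. It also remains open whether a time-independent $H$ of fixed range suffices there.

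## Appendix A: Proof of Lemma 1

**(a)** On a path, the first bound is Araki's locality theorem [16], which also gives
$$\|[P',e^{zK'}Pe^{-zK'}]\|\le Ce^{-\operatorname{dist}(P,P')}.\tag{A1}$$
At high temperature, it follows by summing the commutator series. Indeed, $\operatorname{ad}_{K'}^k(P)/k!$ has norm at most $(4d\beta)^k$ and is supported within distance $k$ of $P$.

Taking products extends the bound to two-qubit operators. The second claim then follows by integrating Duhamel's formula,
$$d\,e^{-K'}=-e^{-K'/2}\Big(\int_{-1/2}^{1/2}e^{zK'}\,dK'\,e^{-zK'}\,dz\Big)e^{-K'/2}.$$

**(b)** Covariances decay exponentially on finite chains, without translation invariance [17] (see also [6]). On bounded-degree graphs, they decay exponentially at a rate that diverges as $\beta\to0$ [18]. Both bounds are summable.

**(c)** On a path, we use the Holley–Stroock argument [19]. Both sides of the inequality are monotone and homogeneous in $\sigma'$. By (a), deleting the middle bond therefore changes the best $\gamma$ by at most a constant factor.

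After the deletion, the left side is a sum of quadratic forms on the two tensor factors of Hilbert–Schmidt space. Its gap is the smaller of their gaps. A free qubit has $\gamma=8$, so $\lceil\log_2n\rceil$ halvings give $\gamma\ge n^{-C}$.

At high temperature, we use a Bochner-type argument (cf. [20]). Set $\hat P:=e^{K'/2}Pe^{-K'/2}$. For $\Xi=Y\sqrt{\sigma'}$,
$$P\Xi-\Xi\hat P=[P,Y]\sqrt{\sigma'}.\tag{A2}$$
Define $a_i(\Xi):=\frac14\sum_{P\text{ on }i}P(P\Xi-\Xi\hat P)$. In terms of $Y$, this is the identity minus the complete depolarization of qubit $i$. So the $a_i$ are commuting idempotents with common kernel $\mathbb C\sqrt{\sigma'}$.

For $\mathcal L:=\sum_ia_i^\dagger a_i$, consider that
$$\mathcal L^2=\sum_i(a_i^\dagger a_i)^2+\sum_{i\ne j}(a_ia_j)^\dagger a_ia_j+\sum_{i\ne j}a_i^\dagger[a_i,a_j^\dagger]a_j.$$
The first sum is at least $\mathcal L$, because the nonzero singular values of an idempotent are at least one. The second sum is positive.

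For $i\ne j$, the norm of $[a_i,a_j^\dagger]$ is at most the largest $\|[\hat P,\hat P'^\dagger]\|$ with $P$ on $i$ and $P'$ on $j$. The commutator series gives, for small $\beta$,
$$\sum_{j\ne i}\|[a_i,a_j^\dagger]\|\le2\sum_{k\ge1}(k+1)(2d\beta)^k(d+1)^k\le\tfrac12.$$
Hence the third sum is at least $-\mathcal L/2$, and so $\mathcal L^2\ge\mathcal L/2$. Since $\|a_i\Xi\|_2^2\le\sum_{P\text{ on }i}\|[P,Y]\|_{\sigma'}^2$, we conclude that $\gamma\ge1/2$. ∎

## Appendix B: Proof of Lemma 3

Write $V=V[\varphi]$, $\tau=\operatorname{diag}(p_0,p_1)$, and $\psi_\nu(Y):=\psi(\operatorname{ad}_{K'}-\nu)(Y)$. Then
$$V[\psi]=\psi_\nu(P)\otimes|0\rangle\!\langle1|+\psi_{-\nu}(P)\otimes|1\rangle\!\langle0|.$$
As a function of $\nu$, $\psi_\nu(Y)$ is the Fourier transform of $\hat\psi(s)e^{isK'}Ye^{-isK'}$. Plancherel's theorem gives
$$\int\psi_\nu(Y)^\dagger\psi_\nu(Y)\,d\nu\le\|\psi\|_{L^2}^2\|Y\|^2,\tag{B1}$$
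and likewise with the factors reversed. By Cauchy–Schwarz, for every state $\rho$,
$$\big|\mathbb E_\nu\langle V[\psi]V[\psi']\rangle_{\rho\otimes\tau}\big|\le\|\psi\|_{L^2}\|\psi'\|_{L^2}.\tag{B2}$$

The filters used below are $x\varphi$ and $e^{zx}\varphi$ with $|z|\le1$. Each satisfies $\|V[\psi]\|\le\|\hat\psi\|_{L^1}=O(\Delta^{-1/2})$. The random sign cancels odd orders in $\lambda$, so fourth and higher orders contribute $O(\lambda^2\Delta^2)$.

*Work.* The second-order term is the expectation of $\frac{\lambda^2}2[V,V[x\varphi]]$. Since $\|x\varphi\|_{L^2}=\Delta$, (B2) shows that the work per collision is $O(\lambda^2\Delta)$.

*Weighted maps.* Put $Y=e^{-(1+t)K'}$ and $\tilde V=V[e^{(1+t)x/2}\varphi]$. Commuting $e^{-(1+t)\mathcal K/2}$ through the collision unitary gives
$$Y^{-1/2}\mathcal N_t(Y)Y^{-1/2}=\mathbb E\operatorname{Tr}_{\rm bath}\big[\tau\,e^{\pm i\lambda\tilde V}e^{\mp i\lambda\tilde V^\dagger}\big].$$
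The second-order term is $\frac{\lambda^2}2\big(\tilde V(\tilde V^\dagger-\tilde V)+(\tilde V-\tilde V^\dagger)\tilde V^\dagger\big)$. The filter of $\tilde V-\tilde V^\dagger$ has $L^2$ norm $O(\Delta)$. By (B2),
$$\mathcal N_t(Y)\le(1+C\lambda^2\Delta)Y.$$

*Relaxation.* Fix $P$ and $\nu$. Let $\Omega=\rho\otimes\tau$, let $\Omega_\pm$ be its images under the two signs, and let $\bar\Omega$ be their mean. By (3),
$$S(\bar\Omega)-S(\Omega)=\tfrac12\sum_\pm D(\Omega_\pm\|\bar\Omega)\ge\tfrac14d_H(\Omega_+,\Omega_-)^2\ge\lambda^2\|[V,\sqrt\Omega]\|_2^2-C\lambda^2\Delta^2.$$
Let $F=D(\rho\|\sigma')$. Then $D(\bar\Omega\|\sigma'\otimes\tau)$ equals $F$, plus the work, minus this entropy gain. By data processing and convexity, the value $F'$ after one collision satisfies
$$F'\le F-\lambda^2\,\mathbb E\|[V,\sqrt\Omega]\|_2^2+C\lambda^2\Delta.\tag{B3}$$

It remains to bound this Wigner–Yanase term from below. With $\Xi=\sqrt\rho$,
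$$\|[V,\sqrt\Omega]\|_2^2=2p_1\|\varphi_\nu(P)\Xi-e^{\nu/2}\Xi\varphi_\nu(P)\|_2^2,\qquad 2p_1\ge e^{-\nu_*}.$$
We use the identity
$$e^{\pm\nu/2}\varphi_\nu(Y)=(e^{\mp x/2}\varphi)_\nu\big(e^{\pm K'/2}Ye^{\mp K'/2}\big).\tag{B4}$$
Together with (B1) and Lemma 1(a), it shows that replacing $e^{\nu/2}\varphi_\nu(P)$ by $\varphi_\nu(\hat P)$ incurs an integrated squared error of $O(\Delta^2)$.

Next apply Plancherel's theorem, followed by (A2) and Lemma 1(c) for each operator $e^{-isK'}\Xi e^{isK'}$. This gives
$$\sum_P\int_{\mathbb R}\|\varphi_\nu(P)\Xi-\Xi\varphi_\nu(\hat P)\|_2^2\,d\nu\ge\gamma\big(1-(\operatorname{Tr}\Xi\sqrt{\sigma'})^2\big)\ge\frac{\gamma F}{Cn},$$
where the last step uses (3). By (B1) and (B4), applied to $P$ and $\hat P$, the region $|\nu|>\nu_*$ contributes at most $Cne^{-\nu_*}$. Therefore
$$\mathbb E\|[V,\sqrt\Omega]\|_2^2\ge\kappa\big(F-Cn^2e^{-\nu_*}/\gamma\big)-C\Delta^2,\qquad\kappa:=\frac{c\gamma e^{-\nu_*}}{n^2\nu_*}.$$

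Choose $\nu_*=O(\ln n)$ so that the term subtracted from $F$ is at most $\eta/4$. Then $\kappa\ge n^{-O(1)}$, independently of $\Delta$, and (B3) becomes
$$F'\le(1-\lambda^2\kappa)F+\lambda^2\kappa\eta/4+C\lambda^2\Delta.$$
Initially $F\le Cn$. Take $q=\lceil\ln(4Cn/\eta)/(\lambda^2\kappa)\rceil$, with $\Delta$ an inverse polynomial small enough that $Cq\lambda^2\Delta\le\eta/4$. All three claims follow. ∎

## Appendix C: Proof of Lemma 4

### 1. The path of Hamiltonians

Let $K_j$ be the Hamiltonian induced on the first $j$ qubits, taken in their natural order on a path. Since $dS=-\operatorname{Cov}(K',dK')$, Lemma 1(b) shows that changing the terms by total norm $x$ changes the entropy by at most $C\beta x$.

It follows that $S(K_j)\le S(K)+C$. On a path, this is seen by deleting the bond after qubit $j$. At high temperature, $S(K_j)-S(K_{j-1})\ge\ln2-Cd\beta^2\ge0$.

The function $\alpha\mapsto N(\alpha K_j)$ is nondecreasing and vanishes at zero. Let $\alpha_j$ be the largest $\alpha\in[0,1]$ with $N(\alpha K_j)\le N(K)$. Then $\alpha_n=1$. If $\alpha_j<1$, then $S(\alpha_jK_j)=j\ln2-N(K)\le S(K)$. Thus every $\alpha_jK_j$ satisfies (4).

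For each $j$, attach qubit $j$ and move linearly from $\alpha_{j-1}K_{j-1}$ to $\alpha_{j-1}K_j$ in one *stage*. Then move to $\alpha_jK_j$ in $n$ equal stages. The first move changes $S$ and $N$ by $O(1)$, and both are monotone during the second. So (4) holds throughout.

There are $O(n^2)$ stages, each changing the terms by total norm $O(1)$. Divide each into $n^8$ equal steps, and follow each step with the collisions of Lemma 3. Pinsker's inequality keeps the state within $O(n^{-8})$ of the current Gibbs state after every such group of collisions.

### 2. Heat at the ends of stages

By Lemma 1(b), for $|t|\le1/2$,
$$\ln\operatorname{Tr}\sigma'^{\,1+t}\le-tS(K')+Ct^2n.\tag{C1}$$
So the surprisal of $\sigma'$ is within $a_0=C\sqrt{n\ln n}$ of $S(K')$, except with probability $n^{-8}$.

Stop the process at the end of a given stage, with $j$ qubits attached, and measure $-\ln\sigma'$. Call the outcome $s$, and put $\Sigma:=Q+s-j\ln2$. The map $\mathcal N_{-1}$ is unital, since $e^{-\nu(x'-x)}=p_{x'}/p_x$. This gives Jarzynski's identity [21], $\mathbb Ee^{-\Sigma}=1$.

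To bound the mean, we track the quantity
$$\m�E Q+\operatorname{Tr}K'\rho+\ln\big(2^{-j}\operatorname{Tr}e^{-K'}\big),$$
which starts at zero and ends at $\mathbb E\Sigma$. Attaching a qubit leaves it unchanged, and each group of collisions changes it by at most $\eta$. A step $K'\to K'+E$ changes it by
$$\operatorname{Tr}E(\rho-\sigma')+O(\|E\|^2)=O(n^{-16}).$$
Hence $\mathbb E\Sigma=O(n^{-6})$.

The function $\Sigma+e^{-\Sigma}-1$ is nonnegative, and it is at least $1/e$ when $|\Sigma|\ge1$. So $\Pr[|\Sigma|\ge1]=O(n^{-6})$. By a union bound, $|Q-N(K')|\le a_0+1$ at the ends of all stages, except with probability $O(n^{-4})$.

### 3. Heat within a stage

Let $Q'$ be the heat between the start of a stage and a fixed time within it. Its law depends only on the system's state at the start of the stage. At a cost of $O(n^{-8})$ in probability for the whole stage, replace this state by $\sigma'\Pi$, where $\Pi$ projects onto surprisals within $a_0$ of $S(K')$. Observe that
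$$\sigma'\Pi\le e^{tS(K')+|t|a_0}\,\sigma'^{\,1+t}.$$

Propagate this inequality through the stage, using Lemma 1(a) for the steps and Lemma 3(c) for the collisions. The accumulated factor is $O(1)$. Taking the trace and applying (C1) gives
$$\mathbb Ee^{tQ'}\le Ce^{|t|a_0+Ct^2n}.$$
Choose $t=\pm\sqrt{\ln n/n}$. Then $|Q'|>C'\sqrt{n\ln n}$ has probability at most $n^{C-C'}$. For large $C'$, a union bound over the polynomially many times proves (5). ∎

## Appendix D: Proof of Theorem 2

We first simulate the process of Lemma 4 by a random circuit. We then remove most of the randomness, and finally the time dependence.

### 1. Simulating the bath

Let $\delta$ be a sufficiently small inverse polynomial with $\ln2\in\delta\mathbb Z$. We use three registers:

- one bath qubit, which is zero between collisions;
- a counter of $O(\ln n)$ qubits, holding $w\in\delta\mathbb Z$;
- a reservoir, initially of $n+\lceil9a\rceil$ qubits, holding an integer $u$.

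We maintain the invariant $0\le u<e^w$. Initially, the lowest $k=\lceil(S(K)+3a)/\ln2\rceil$ reservoir bits are maximally mixed, the others are zero, and $w=k\ln2$.

To attach a qubit, move the lowest reservoir bit to the system, flip it at random, and subtract $\ln2$ from $w$.

For a collision, let $\ell_x\in\delta\mathbb Z$ be nearest to $-\ln p_x$. Set $M_x(w)=\lceil e^{w-\ell_x}\rceil$ and $M=M_0+M_1$. When $w\ge a$, we have $e^{w-\delta}\le M(w)\le e^{w+\delta}$. Carry out the following operations, always evaluating $M$ and $M_0$ at the current $w$.

1. Add $\delta$ to $w$, so that $u<M$.
2. Add $\lfloor\xi M\rfloor$ to $u$ modulo $M$, where $\xi$ is uniform on a grid in $[0,1)$ of spacing $\Theta(\delta)$.
3. Flip the bath bit $x$ if $u\ge M_0$. Subtract $xM_0$ from $u$, and then $\ell_x$ from $w$.
4. Apply $e^{\pm i\lambda V[\varphi]}$. Dephase the bath qubit with a random $Z$ gate, leaving a bit $x'$.
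5. Apply the inverse of operation 3, and add $\delta$ to $w$.

After operation 3, $u<e^w$. Conditioned on the past, $x$ has distribution $p$ up to $O(\delta)$. In operation 5, adding $\ell_{x'}$ to $w$ gives $u<M_{x'}(w)$. The rest of that operation therefore clears the bath bit and restores the invariant. The net change in $w$ is $\nu(x'-x)+O(\delta)$.

With $j$ qubits attached, we thus have $w=(k-j)\ln2+Q+O(\ln n)$. While (5) holds, (4) gives
$$a\le w\le(n-j)\ln2+6a.$$
So the remaining reservoir is large enough. Stop both the circuit and the ideal process when (5) first fails. They differ by $O(\delta)$ per collision. Hence the average visible output $\bar\omega$ is within $O(n^{-4})$ of $\sigma$.

Each operation has polynomial size. The operator $V[\varphi]$ is a Gaussian-weighted integral of $e^{is\mathcal K}(P\otimes X)e^{-is\mathcal K}$. A Riemann sum and product formulas implement its exponential to error $\delta$ without ancillas. It is Lipschitz in $\nu$ with a polynomial constant, so each collision needs only $O(\ln n)$ random bits.

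Comparison with a constant and addition of a constant are products of polynomially many multiply controlled NOT gates. These have polynomial-size circuits without ancillas [22]. Modular addition uses the clean bath bit as a flag. Finally, we control on the counter and the random bits by enumerating their polynomially many values.

### 2. Reducing the randomness

Let $s$ be the string of all random bits, and let $\omega_s$ be the visible output for fixed $s$. So far, $h_1=\Theta(a)$ qubits are discarded, and therefore $\|\omega_s\|\le2^{h_1-k}$.

Following the leftover-hash argument [23], take $s=Ay+b$ over $\mathbb F_2$. Here $y$ is stored in $2h_1$ maximally mixed hidden qubits, and $A,b$ are hard-wired. The required bits of $s$ are computed and uncomputed in a workspace of $O(\ln n)$ qubits. The output is $\hat\omega=\mathbb E_y\,\omega_{Ay+b}$.

Let $\Pi$ project onto the surprisals of $\sigma$ within $a_0$ of $S(K)$. Its rank is at most $2^k$, and $\operatorname{Tr}(I-\Pi)\bar\omega=O(n^{-4})$. For uniformly random $A,b$, the strings $Ay+b$ are uniform and pairwise independent. So
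$$\mathbb E\|\Pi(\hat\omega-\bar\omega)\Pi\|_1\le\big(2^k\,\mathbb E\|\hat\omega-\bar\omega\|_2^2\big)^{1/2}\le\big(2^k\,2^{-2h_1}\,2^{h_1-k}\big)^{1/2}=2^{-h_1/2}.$$
By the gentle measurement lemma, removing $\Pi$ costs $O(n^{-2})$ on average. Thus some fixed $A,b$ give $\|\hat\omega-\sigma\|_1=O(n^{-2})$.

### 3. A time-independent Hamiltonian

Let the circuit consist of two-qubit gates $U_1,\dots,U_m$, with $m\le n^{O(1)}$. Encode $t\in\{0,\dots,m\}$ in a constant number of registers, each having $\lceil\sqrt n\rceil$ qubits and holding a single $1$. Use a Gray ordering, so that consecutive times differ in one register. On legal clock states, $|t\rangle\!\langle t-1|$ is then a two-qubit hop controlled by one qubit of each other register.

Take the Feynman–Peres Hamiltonian [24],
$$H=\frac\pi2\sum_{t=1}^m\sqrt{t(m+1-t)}\,\big(|t\rangle\!\langle t-1|\otimes U_t+\text{h.c.}\big).$$
On the span of the vectors $|t\rangle\otimes U_t\cdots U_1|\psi\rangle$, it acts as $\pi J_x$ for spin $m/2$. Hence $e^{-iH}$ carries the clock from $0$ to $m$ and applies the whole circuit.

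Every input qubit is either maximally mixed or in a basis state. Fields $0$ and $\pm2\ln n$ prepare these with total error $O(n^{-3})$. Altogether, $O(a)$ qubits are hidden. ∎

## Appendix E: Proof of Theorem 7

### 1. Preliminaries

We use the following mixing property of translation-invariant chains [25]. If the chain is split into consecutive intervals $1,2,3$, with the middle one of length $m$, then
$$\|(\sigma_1\otimes\sigma_3)^{-1}\sigma_{13}-I\|\le Ce^{-cm}.\tag{E1}$$
In particular, let $Y$ be a sum of $m$ consecutive local Hermitian terms, each centered and bounded. Summing the correlation functions gives $\langle Y^2\rangle_\sigma\le Cm$ and $\langle Y^4\rangle_\sigma\le Cm^2$.

Let $U=e^{-iH}$. The Lieb–Robinson bound [26] states that, for $Y$ supported on $m$ sites, $UYU^\dagger$ and $U^\dagger YU$ are within $Cm\,e^{2eg-r/R}\|Y\|$ of their normalized partial traces onto the $r$-neighborhood of that support.

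Fix a large integer $L$; the constants $c,C$ below do not depend on it. Take $r=\lceil C_LT\rceil\ge L^2$ and $\ell=Lr$. Choose $C_L$ so large that the Lieb–Robinson error is at most $\ell^{-10}\|Y\|$ for $m\le5\ell$. For circuits, this error is zero.

We will show that every interval $W$ of $3\ell$ sites that carries no hidden qubit satisfies
$$d_H(\sigma_W,\omega_W)>\frac1{L^2\ell}.\tag{E2}$$

For Hermitian $Y$, let $\mathcal I(Y):=\langle[Y,[K,Y]]\rangle_\sigma$. This is the Kubo–Mori information of [1] for evolution generated by $Y$. For Hermitian $Y$ and $Y'$,
$$|\langle[Y,Y']\rangle_\sigma|\le\|Y\|_\sigma\,\|[K,Y']\|_\sigma,\tag{E3}$$
$$\|[K,Y]\|_\sigma^3\le\mathcal I(Y)\big(\|[K,Y]\|_\sigma+\|[K,[K,Y]]\|_\sigma\big).\tag{E4}$$
To see these, expand in energy eigenstates. Gibbs weights at energy difference $\nu\ge0$ satisfy $p-p'=(p+p')\tanh(\nu/2)$, and
$$\frac{\nu}{1+\nu}\le2\tanh(\nu/2)\le\nu.$$
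Cauchy–Schwarz with the upper bound gives (E3), which is a form of Bogoliubov's inequality. With the lower bound, it gives (E4).

### 2. Energy and current waves

Let $\chi(x/\ell)$ be a translate of a fixed smooth bump, supported in the middle third of $W$. Define
$$A:=\ell^{-1/2}\sum_x\chi(x/\ell)\big(k_x-\langle k_x\rangle_\sigma\big),\qquad B:=i\ell[K,A].$$
Since $i[K,k_x]=j_x-j_{x+1}$, the coefficient of $j_x$ in $B$ is $\ell^{-1/2}(\chi'(x/\ell)+O(1/\ell))$.

Conservation of the current means that $i[K,j_x]=q_x-q_{x+1}$ for translates of a local operator $q$. So $[K,B]$ has coefficients $O(\ell^{-3/2})$. The moment bounds give
$$\|A^2\|_\sigma\le C,\qquad\|B\|_\sigma\le C,\qquad\|[K,B]\|_\sigma\le C/\ell.\tag{E5}$$

We also need $\|B\|_\sigma\ge c$. Let $b_P=[P,B]$. Only $O(\ell)$ of these are nonzero, and each acts on at most five sites and has norm $O(\ell^{-1/2})$. Because the total current is nonzero, the squared Pauli coefficients of $B$ sum to at least $c$. Five-site marginals of $\sigma$ are bounded below by $cI$, by Lemma 1(a). Therefore $\sum_P\|b_P\|_\sigma^2\ge c$.

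The operators $O_P:=Pb_P-b_P\,\sigma P\sigma^{-1}$ satisfy
$$\langle O_P^\dagger Y\rangle_\sigma=\langle b_P^\dagger[P,Y]\rangle_\sigma$$
for all $Y$. Taking $Y=O_{P'}$ and using (A1) gives $\|\sum_PO_P\|_\sigma\le C$. Taking $Y=B$ then gives $c\le C\|B\|_\sigma$.

Now (E4) and (E5) imply
$$|\langle[A,B]\rangle_\sigma|=\ell\,\mathcal I(A)\ge c/\ell.\tag{E6}$$

### 3. Proof of (E2)

Suppose that (E2) fails. Then Hermitian operators $Y$ on $W$ satisfy
$$\big|\|Y\|_\sigma-\|Y\|_\omega\big|\le\frac{\|Y\|}{L^2\ell},\qquad|\langle Y\rangle_\sigma-\langle Y\rangle_\omega|\le\frac{\|Y\|_\sigma+\|Y\|_\omega}{L^2\ell}.\tag{E7}$$

Call a Hermitian contraction $v$ on $W$ *good* if it is within $\ell^{-5}$ of a Hermitian contraction that commutes with $\omega$. Let $v$ be good, and let $Y$ be Hermitian on $W$ with $\|Y\|\le C\ell$. Then
$$\langle[v,Y]\rangle_\omega=O(\ell^{-4}),\qquad\|[v,Y]\|_\omega\le2\|Y\|_\omega+O(\ell^{-4}).$$
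Applying (E7) to $i[v,Y]$ and to $Y$ yields
$$|\langle[v,Y]\rangle_\sigma|\le\frac{C(\|Y\|_\sigma+1)}{L^2\ell}.\tag{E8}$$

We next show that $A$ is nearly diagonal in the basis $\{U|z\rangle\}$, which diagonalizes $\omega$. Divide the $r$-neighborhood of $\operatorname{supp}A$ into $O(L)$ cells of at most $r$ sites. Let $u=UzU^\dagger$, where $z$ is a string of $Z$ operators in one cell. Its local approximant $v$ is good and is supported on $O(r)$ sites.

Use (E8) with $Y=i[K,v]$, and then (E4) with $\|[K,[K,v]]\|\le Cr^2$. This gives
$$\|[K,v]\|_\sigma^2\le1+\frac{Cr^2}{L^2\ell}.\tag{E9}$$

Let $\chi_0$ be a value of $\chi(x/\ell)$ in the cell. Then
$$[v,A]=\ell^{-1/2}\chi_0[v,K]+[v,A'],$$
where $A'$ is a sum of $O(r)$ centered terms with coefficients $O(\ell^{-1/2}L^{-1})$. Thus $\|A'\|_\sigma^2\le CL^{-3}$. Combining this with (E7), (E9), and $\ell\ge L^3$ gives
$$\|[u,A]\|_\omega^2\le CL^{-3}.$$

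Let $\mathcal D_i(Y)$ be the average of $uYu$ over all strings in cell $i$. The preceding bound implies $\|A-\mathcal D_iA\|_\omega^2\le CL^{-3}$. Treat all remaining qubits as one further cell, for which the same estimate follows directly from the Lieb–Robinson bound.

Each $u$ commutes with $\omega$, so the $\mathcal D_i$ are commuting orthogonal projections for $\|\cdot\|_\omega$. The diagonal part $f:=\prod_i\mathcal D_i(A)$ therefore satisfies
$$\|A-f\|_\omega^2\le\sum_i\|A-\mathcal D_iA\|_\omega^2\le CL^{-2}.$$

Jensen's inequality, (E5), and (E7) give $\langle f^4\rangle_\omega\le\langle A^4\rangle_\omega\le C$. It follows that
$$\|f-L\sin(f/L)\|_\omega\le\|f^2\|_\omega/L\le C/L.$$
Two applications of the Lieb–Robinson bound place $f$ within $O(\ell^{-9})$ of a Hermitian operator $f'$ on $W$. The sine function is operator Lipschitz, so $v:=\sin(f'/L)$ is good. By (E7), $\|A-Lv\|_\sigma\le C/L$.

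Combining (E3), (E5), (E6), and (E8), we find that
$$\frac c\ell\le|\langle[A-Lv,B]\rangle_\sigma|+L\,|\langle[v,B]\rangle_\sigma|\le\frac C{L\ell}.$$
This is a contradiction for large $L$, which proves (E2).

### 4. From intervals to the chain

For part (b), either $3\ell(h+1)>n$, or some interval $W$ carries no hidden qubit. In the latter case, (3) and (E2) give $1/n\ge(L^2\ell)^{-2}$. Since $\ell=O(T)$, the claim follows.

For part (a), choose $\Omega(n/\ell)$ intervals $W_i$ of length $3\ell$, separated by $\ell$ sites. Iterating (E1) and using operator monotonicity of the logarithm and subadditivity of entropy, we obtain
$$D(\omega\|\sigma)\ge\sum_i\big(D(\omega_{W_i}\|\sigma_{W_i})-Ce^{-c\ell}\big).$$
By (3) and (E2), this is $\Omega(n/\ell^3)$ when $C_L$ is large.

For the other order, let $\tilde\sigma=U^\dagger\sigma U$, and let $\rho'$ be its diagonal part. The $r$-neighborhoods $W_i^+$ are disjoint. Since $\rho(\theta)$ is diagonal and local dephasing cannot increase the total correlation among them,
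$$D(\sigma\|\omega)=D(\tilde\sigma\|\rho(\theta))\ge\sum_iD\big(\tilde\sigma_{W_i^+}\|\rho'_{W_i^+}\big).$$

Consider the channel that pads $W_i^+$ with maximally mixed qubits, applies $U$, and keeps $W_i$. By the Lieb–Robinson bound, it sends the two states in the $i$th term to within trace distance $\ell^{-10}$ of $\sigma_{W_i}$ and $(U\rho'U^\dagger)_{W_i}$.

The state $U\rho'U^\dagger$ is itself a classical machine, so (E2) applies to it. Data processing and (3) show that each term is $\Omega(\ell^{-2})$. Summing over $i$ completes the proof. ∎
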